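# A Short Proof of the Error Bound for Fixed Precision ZFP Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lossy compression of floating-point data is safe to use in a computation only when its error is under control. For the fixed precision mode of ZFP, Diffenderfer, Fox, Hittinger, Sanders, and Lindstrom bounded this error relative to the largest magnitude in a block. We give a short proof of their theorem in the same arithmetic model, which excludes overflow and underflow. The proof compares each state of the decompressor with the matching state of the compressor. It consists of one inequality for vectors of length four, applied once per axis. The resulting constant has the same leading term as the original and smaller lower-order terms. If decompression visits the axes in reverse order, the same argument covers the integer decompressor for any number of discarded bit planes.

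**Key words.** Lossy compression, ZFP, round-off error, lifting

## 1. Introduction

Moving and storing data accounts for much of the cost of a large simulation, and lossy compression is one way to reduce that cost. The ZFP compressor [7, 8] splits a $d$-dimensional array into blocks of $4^d$ values. It converts each block to integers, applies a decorrelating transform, and discards trailing bits of the transform coefficients. In fixed precision mode, the user chooses the number $\beta$ of bit planes to keep.

Diffenderfer, Fox, Hittinger, Sanders, and Lindstrom [3, Theorem 5.2] showed that, if at least $2d$ bit planes are discarded, a block $x$ is recovered to within $K_\beta\|x\|_\infty$, for an explicit constant $K_\beta$ recalled in (4.3). Later work on iterative methods [4] and on the bias of the error [5] builds on their framework and quotes their estimates. We know of no other proof of the full bound. Its leading term, which counts only the discarded bit planes, is to our recollection also given in the software documentation [8].

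The proof in [3] works in normed spaces of infinite binary and negabinary sequences, and pairs each lossy step with a lossless one. Its core is an estimate of the distance between the computed and the exact transform coefficients. For $d=1$, this comes from expanding the fourteen instructions of the transform into a nested expression (Lemma 4.3 there). For general $d$, it comes from expanding a perturbed Kronecker power (Lemma 4.4). The relative errors of the steps are then compounded (Lemma 5.1 and Theorem 5.2). A further analysis, with a larger constant, treats the case of fewer discarded bit planes (Appendix B).

We never form the exact coefficients or estimate the distance to them. Decompression retraces compression, so we compare the two at corresponding stages. When a step of the transform is undone in integer arithmetic, its input is recovered either exactly or up to one parity bit. This gives a scalar recursion that replaces both expansions and the separate analysis in the appendix. The recursion is for absolute errors, so it also needs no lower bounds on the norms of intermediate vectors.

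Several ingredients are not new. The model, the factors $15/4$ and $2/3$, and the cancellation of the last two transform steps all appear in [3]. The reversibility of rounded lifting steps is classical [1, 2], and worst-case errors of other lifted transforms are studied in [9]. Charging rounding errors to the input is the idea of Wilkinson's backward error analysis; see [6].

Section 2 describes the algorithm, and Section 3 defines the transform and proves the only lemma. The error bound follows in Section 4. Section 5, which is not part of the proof, gives a block that nearly attains the bound.

## 2. ZFP Data Compression

We describe the operators of [3, Section 4] as maps on ordinary numbers, keeping the numbering of the steps. As in [3], integers and exponents have unlimited range. Fix integers $d,k,q\ge1$ and $0\le\beta\le q+2$. Here $k$ is the floating-point precision and $q$ is the integer precision; in practice $(k,q)$ is $(24,30)$ or $(53,62)$. We write $\epsilon_n=2^{1-n}$, and $\|\cdot\|$ denotes the maximum norm or the matrix norm it induces.

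*Step 1.* The array is split into blocks. Let $x\ne0$ be one block, indexed by $\{1,2,3,4\}^d$. A *line along axis $j$* consists of the four entries obtained by fixing all indices except the $j$th.

*Step 2.* The block is scaled to $y=2^{-\ell}x$, with $\ell\in\mathbb Z$ chosen so that $2^{q-1}\le\|y\|<2^q$. Rounding toward zero gives an integer block $a^{(0)}$ with $\|a^{(0)}-y\|<1$.

*Step 3.* For $j=1,\dots,d$, the forward transform $\tilde L:\mathbb Z^4\to\mathbb Z^4$ of Section 3.1 is applied to every line of $a^{(j-1)}$ along axis $j$. The result is $a^{(j)}$.

*Steps 4–7.* The entries of $a^{(d)}$ are reordered, written in negabinary as finite sums $\sum_{i\ge0}\nu_i(-2)^i$ with $\nu_i\in\{0,1\}$, and encoded by bit plane. These steps change no value and are undone exactly.

*Step 8.* The digits $\nu_i$ with $i<m:=q+2-\beta$ are set to zero. We call the resulting block, in its original order, $z^{(d)}$.

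*Decompression.* For $j=d,\dots,1$, the backward transform $G$ of Section 3.1 is applied to every line of $z^{(j)}$ along axis $j$. The result is $z^{(j-1)}$. The output is
$$\hat x=2^\ell\,\mathrm{fl}_k\big(z^{(0)}\big),$$
where $\mathrm{fl}_k$ keeps the leading $k$ bits of each entry, so that $|\mathrm{fl}_k(t)-t|\le\epsilon_k|t|$.

## 3. Error Analysis of the Decorrelating Transform

### 3.1. Defining the forward and backward transforms

Let $r(t)=\lfloor t/2\rfloor$. The forward transform $\tilde L$ first applies the *butterfly*
$$(u,v)\mapsto\big(r(u+v),\;v-r(u+v)\big)$$
to the entries in positions $(1,4)$, $(3,2)$, $(1,3)$, $(4,2)$, in that order. Call the result $b$. Two *shears* then produce the output $c$:
$$c_4=b_4+r(b_2),\qquad c_2=b_2-r(c_4),\qquad c_1=b_1,\qquad c_3=b_3. \tag{3.1}$$

The backward transform $G$ reverses these operations, using a halving rule $h$. From its input $z$ it computes
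$$g_2=z_2+h(z_4),\qquad g_4=z_4-h(g_2),\qquad g_1=z_1,\qquad g_3=z_3. \tag{3.2}$$
It then applies the *backward butterfly* $(s,t)\mapsto(s-t,s+t)$ in positions $(4,2)$, $(1,3)$, $(3,2)$, $(1,4)$. Thus $Gz=Wg$, where
$$W=\begin{bmatrix}1&1&-1&-1\\1&1&1&1\\1&-1&1&-1\\1&-1&-1&1\end{bmatrix}.$$

There are two choices of $h$. The *integer* backward transform has $h=r$ and maps $\mathbb Z^4$ to $\mathbb Z^4$. The *exact* backward transform has $h(t)=t/2$ and acts on $\mathbb R^4$. In the exact case, (3.2) is the linear map
$$Uz=\big(z_1,\;z_2+\tfrac12z_4,\;z_3,\;\tfrac34z_4-\tfrac12z_2\big),$$
and $G$ is the matrix called $L^{-1}$ in [3]:
$$L^{-1}=WU=\frac14\begin{bmatrix}4&6&-4&-1\\4&2&4&5\\4&-2&4&-5\\4&-6&-4&1\end{bmatrix},\qquad \|L^{-1}\|=\frac{15}4. \tag{3.3}$$
With the exact choice, $\hat x$ is the vector $\tilde D\tilde Cx$ of [3, Theorem 5.2]. We treat both choices together.

### 3.2. The error along one line

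**Lemma 3.1.** *Let $G$ be either backward transform, let $z$ lie in its domain, and let $a\in\mathbb Z^4$. Then*
$$\|Gz-a\|\le\frac{15}4\,\|z-\tilde La\|+\frac{13}4.$$

*Proof.* Let $b$ and $c=\tilde La$ be as in (3.1), and let $g$ be as in (3.2).

Consider first the butterflies. For integers $u,v$, we have $2r(u+v)=u+v-\theta$ with $\theta\in\{0,1\}$. Hence a butterfly followed by a backward butterfly sends $(u,v)$ to $(u-\theta,v)$. Let $\theta_1,\dots,\theta_4$ be these parity bits for the four butterflies, and let $p$ be the vector after the first two. The first two backward butterflies take $b$ to $p-(\theta_3,0,0,\theta_4)$. The last two are linear and take $p$ to $a-(\theta_1,0,\theta_2,0)$. Therefore
$$a-Wb=(\theta_1+\theta_3-\theta_4,\;0,\;\theta_2,\;\theta_3+\theta_4),\qquad\text{so}\qquad\|Wb-a\|\le2. \tag{3.4}$$

Now consider the shears. By (3.1), $b_2=c_2+r(c_4)$ and $b_4=c_4-r(b_2)$. Subtract these equations from (3.2) and put $\delta=z-c$. Each value of $r$ or $h$ falls short of the exact half by an amount in $[0,\frac12]$, so
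$$g_2-b_2=\delta_2+\tfrac12\delta_4+\sigma,\qquad g_4-b_4=\delta_4-\tfrac12(g_2-b_2)+\tau,\qquad|\sigma|,|\tau|\le\tfrac12.$$
That is, $g-b=U\delta+\eta$ with $\eta=(0,\sigma,0,\tau-\frac12\sigma)$. The entries of $W$ are $\pm1$, so $\|W\eta\|\le\frac12+\frac34=\frac54$. The lemma now follows from (3.3), (3.4), and
$$Gz-a=L^{-1}\delta+W\eta+(Wb-a).\qquad\square$$

## 4. Error Bounds for ZFP Compression and Decompression

We now apply Lemma 3.1 once per axis.

**Theorem 4.1.** *Let $x\in\mathbb R^{4^d}$ be nonzero and let $0\le\beta\le q+2$. Let $\hat x$ be computed as in Section 2, with either backward transform. Then $\|\hat x-x\|\le M_\beta\|x\|$, where*
$$M_\beta=(1+\epsilon_k)\Big(\frac{15}4\Big)^d\Big(\frac83\epsilon_\beta+\epsilon_q\Big)+\epsilon_k. \tag{4.1}$$

*Proof.* Put $E_j=\|z^{(j)}-a^{(j)}\|$. Lemma 3.1, applied to each line along axis $j$, gives $E_{j-1}\le\frac{15}4E_j+\frac{13}4$. Since $\frac{13}4+\frac43<5$, it follows that
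$$E_{j-1}+\tfrac43\le\tfrac{15}4\big(E_j+\tfrac43\big),\qquad j=1,\dots,d. \tag{4.2}$$

Each entry of $a^{(d)}-z^{(d)}$ has the form $\sum_{0\le i<m}\nu_i(-2)^i$. The terms with even and odd $i$ have opposite signs, so
$$E_d\le2^{m-1}+2^{m-3}+\cdots\le\frac{2^{m+1}-1}3,$$
where the sum runs over nonnegative exponents. Using (4.2), and then $m=q+2-\beta$ and $\|y\|\ge2^{q-1}$, we obtain
$$\|z^{(0)}-y\|\le E_0+1\le\Big(\frac{15}4\Big)^d\Big(\frac{2^{m+1}}3+1\Big)\le\Big(\frac{15}4\Big)^d\Big(\frac83\epsilon_\beta+\epsilon_q\Big)\|y\|.$$

Finally,
$$\|\mathrm{fl}_k(z^{(0)})-y\|\le\|z^{(0)}-y\|+\epsilon_k\|z^{(0)}\|\le(1+\epsilon_k)\|z^{(0)}-y\|+\epsilon_k\|y\|\le M_\beta\|y\|.$$
Multiplying by $2^\ell$ completes the proof. $\square$

The main theorem of [3] is an immediate consequence.

**Corollary 4.2** ([3, Theorem 5.2]). *Let $x\in\mathbb R^{4^d}$ be nonzero, with entries representable in precision $k$, and let $0\le\beta\le q-2d+2$. Then $\|\tilde D\tilde Cx-x\|\le K_\beta\|x\|$, where $k_L=\frac74(2^d-1)$ and*
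$$K_\beta=\Big(\frac{15}4\Big)^d\left((1+\epsilon_k)\Big(\frac83\epsilon_\beta+\epsilon_q\Big(1+\frac83\epsilon_\beta\Big)\big(k_L(1+\epsilon_q)+1\big)\Big)+\epsilon_k\right). \tag{4.3}$$

*Proof.* We obtain (4.3) from (4.1) by multiplying $\epsilon_q$ and the last $\epsilon_k$ by factors greater than one. Hence $M_\beta<K_\beta$. $\square$

Theorem 4.1 also covers the integer backward transform for $q-2d+2<\beta<q+2$, where [3, Appendix B] gives a constant larger than $K_\beta$. In that range we rely on decompression visiting the axes in reverse order.

In the range of Corollary 4.2 the order is irrelevant, because the two backward transforms give the same result, as noted in [3]. Indeed, the entries of $z^{(d)}$ are then multiples of $4^d$, both halvings in (3.2) are exact on $4\mathbb Z^4$, and $4L^{-1}$ is an integer matrix.

## 5. A Numerical Example

The following block, which can be checked by hand, nearly attains the bound. Take $d=3$, $k=53$, $q=62$, and $\beta=32$, so that $m=32$. Let
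$$t=(-2)^{15}+(-2)^{17}+\dots+(-2)^{31}=-\tfrac13\big(2^{33}-2^{15}\big).$$
Let $c$ be the block whose entry $(1,1,1)$ is $(-2)^{61}+t$ and whose other entries are $t$. Applying $L^{-1}$ along all three axes gives
$$x=-2^{61}\mathbf 1+t\,w\otimes w\otimes w,\qquad w=\tfrac14(5,15,1,-5),$$
where $\mathbf 1$ is the block of ones. The entries of $x$ are multiples of $2^9$, and $\|x\|=2^{61}+(15/4)^3|t|<2^{62}$. Thus $x$ is a double precision block and $\ell=0$.

The forward transform undoes the integer backward transform exactly, since the shears cancel and each sum in a butterfly is even. The integer backward transform agrees with $L^{-1}$ on $4\mathbb Z^4$, so $a^{(3)}=c$. Step 8 removes $t$ from every coefficient, which gives $\hat x=-2^{61}\mathbf 1$.

Put $A=(15/4)^3\cdot\frac83\epsilon_{32}\approx6.55\times10^{-8}$ and $\rho=(1-2^{-18})A$. Then
$$\frac{\|\hat x-x\|}{\|x\|}=\frac{\rho}{1+\rho},\qquad\text{while}\qquad M_{32}<(1+10^{-8})A.$$
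For this block, the error exceeds $99.999\%$ of the bound.

## 6. Conclusion

In the arithmetic model of [3], the fixed precision error bound for ZFP follows from a one-dimensional inequality. Undoing the transform along one axis multiplies the distance between decompressor and compressor by at most $15/4$ and adds at most $13/4$. Iterating this inequality proves the original theorem in full, without an estimate for the error in the transform coefficients, and removes the term $k_L=\frac74(2^d-1)$ from its constant.
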